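\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\jp}[1]{\langle #1\rangle}

\begin{document}

\title{A spectral lower bound for noncentral limits of Hermite rank two on spheres and curved hypersurfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study averages of Hermite rank two of a stationary Gaussian spatiotemporal random field whose covariance vanishes at infinity. The domain is $T^{\gamma}M\times[-T,T]$, where $M\subset\R^{d+1}$ is a sphere or another smooth closed convex hypersurface of positive curvature. No isotropy, separability or regular variation is assumed. The average is asymptotically normal if and only if the largest spectral mass of a frequency cell of size $T^{-\gamma}\times T^{-1}$ is negligible with respect to the standard deviation of the average. Hence a noncentral limit requires a mass of order at least $T^{-(1+\gamma d)/2}$, which is where the range of the known isotropic theorem ends. Also, normality on a convex body implies normality on $M$. For $d\ge2$, the underlying inequality holds with every positive exponent below $(d-1)/(d+3)$, and with none above. For $d=1$, it holds qualitatively, but with no positive exponent. On the hypersurface $|x'|^k+x_{d+1}^2=1$, $k>2$, the criterion remains valid exactly when $k\le d+1$. For larger $k$, we construct a field with Gaussian limits on all convex bodies and spheres, and a Rosenblatt--type limit generated by the two flat points.
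\end{abstract}

\section{Introduction}

Non--Gaussian limits for quadratic functionals of Gaussian processes go back to Rosenblatt \cite{Ros}, Taqqu \cite{Taq}, and Dobrushin and Major \cite{DM}. In these works, they are caused by a singularity of the spectral measure at one frequency. The same mechanism gives noncentral limit theorems (NCLTs) for isotropic fields on convex sets \cite{LRT} and on hypersurfaces \cite{OV}. Ruiz-Medina \cite{RM} considers spatiotemporal random fields (STRFs) on $\R^{d+1}\times\R$ whose covariance behaves like $|x|^{-\alpha_S}|t|^{-\alpha_T}$. The field is observed during $[-T,T]$ on a spatial set dilated by $T^\gamma$. Rosenblatt--type limits are obtained there for $\alpha_T<1/2$, with $\alpha_S<d/2$ on the sphere, and with $\alpha_S<(d+1)/2$ on convex bodies.

These results raise two questions. Can a weaker spectral singularity produce a NCLT on the sphere, once isotropy and the product power law are abandoned? Is the inclusion of the spherical range in the range for convex bodies a general fact? On a convex body, Plancherel's theorem shows that the largest covariance eigenvalue is comparable to the largest spectral mass of one frequency cell. This fails on the sphere. Many light cells can add up coherently on a set of Lebesgue measure zero, and create a large eigenvalue.

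The closest earlier results do not decide these questions. On hypersurfaces, \cite{OV} and \cite{RM} assume spatial isotropy and regular variation. The spectral central limit theorem of Maini and Nourdin \cite{MN} and the criteria of Gass \cite{Gass} concern domains of positive Lebesgue measure. So do the results of Leonenko, Maini, Nourdin and Pistolato \cite{LMNP1,LMNP2} on separable and Gneiting covariances.

The present paper answers both questions for Hermite rank two, and for every stationary covariance vanishing at infinity. On a positively curved hypersurface, we bound the mass of the heaviest frequency cell from below, in terms of the share of the variance carried by the first Karhunen--Lo\'eve mode. This yields a necessary and sufficient condition for asymptotic normality. It follows that the range $\gamma\alpha_S+\alpha_T<(1+\gamma d)/2$ reached in \cite{RM} cannot be extended past its endpoint, when the singularity is measured by this mass. It also follows that normality passes from a ball to its boundary. Strict convexity is not enough for this transfer. In a model family of hypersurfaces, we find the exact order of flatness at which it fails, and we identify the noncentral limit that then appears.

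The proofs use Fourier restriction theory. For $d\ge2$, we follow Erdo\u{g}an's way \cite{Erd} of applying Tao's bilinear theorem \cite{Tao} to a measure, with the variance of the functional in place of a Frostman condition. This gives no gain for $d=1$. There, the problem lies at the critical exponent in the estimates of Mattila \cite{Mat} and Wolff \cite{Wol} for circular means, and an $O(1)$ bound has to be improved to $o(1)$. We do so by selecting a scale that carries little energy. We combine this selection with two known devices, the separation of parallel from transversal pieces \cite{BG} and localization to squares \cite{BCT}. Related weighted extension inequalities are given in \cite{BGNO}.

Section \ref{prel} fixes the notation and removes the time variable. Section \ref{lower} proves the lower bound and the optimality of its exponent. Section \ref{limit} derives the limit results. Flat points are treated in Section \ref{flat}, and Section \ref{final} lists what remains open.

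\section{Preliminaries}\label{prel}

Fix $d\ge1$ and $\gamma>0$. For $T\ge1$, put $R=T^\gamma$. We write $x=(x',x_{d+1})\in\R^d\times\R$, $\jp{\xi}=1+|\xi|$, and $\widehat\mu(\xi)=\int e^{i\xi\cdot x}d\mu(x)$.

Let $\K\subset\R^{d+1}$ be a convex body, that is, a compact convex set with nonempty interior. Let $M$ be the boundary of a convex body, not necessarily of $\K$. The letter $D$ stands for $\K$ or $M$. We denote by $\sigma$ the uniform probability measure on $D$, and put $\varpi=\sigma\otimes dt/2$ on $D\times[-1,1]$. Note that $\sigma(B(x,r))\asymp r^{\dim D}$ for $x\in D$ and $r\le1$. Constants in $\lesssim$ and $\asymp$ depend only on the sets and on fixed exponents.

We call $M$ \emph{positively curved} if it is $C^\infty$, with positive Gaussian curvature everywhere. In that case (see \cite[Chapter VIII]{Stein}),
\begin{equation}\label{decay}
|\widehat\sigma(\xi)|\lesssim\jp{\xi}^{-d/2}.
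\end{equation}

The first of the following assumptions is always in force. The second is used only where it is mentioned.

\medskip
\noindent\textbf{Assumption C0}. $Z$ is a centered, measurable, mean--square continuous, stationary Gaussian field on $\R^{d+1}\times\R$ with variance one. Its covariance is $C_Z$, and its spectral measure is $F$.

\medskip
\noindent\textbf{Assumption C1}. $C_Z(x,t)\to0$ as $|x|+|t|\to\infty$.

\medskip
Let $\J=\J_0+\sum_{q\ge2}\J_qH_q/q!$, with $\J_2\ne0$, be square integrable for the standard Gaussian measure. Here $H_q$ is the $q$th Hermite polynomial. We study
\[
A_T(D)=\int\J(Z(Rx,Tt))\,d\varpi(x,t),\qquad
\widetilde A_T(D)=\frac{A_T(D)-\J_0}{\sqrt{\Var A_T(D)}}.
\]

\subsection{Karhunen--Lo\'eve expansion and spectral concentration}

Let $K_T$ be the operator on $L^2(\varpi)$ with kernel $C_Z(R(x-y),T(t-s))$. Denote its eigenvalues by $\lambda_{l,T}$, its norm by $\lambda_T$, and its Hilbert--Schmidt norm by $h_T$. The Karhunen--Lo\'eve expansion gives
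\begin{equation}\label{KL}
\int\big(Z^2(Rx,Tt)-1\big)\,d\varpi=\sum_l\lambda_{l,T}(\zeta_l^2-1),
\end{equation}
with independent standard Gaussian variables $\zeta_l$. Define
\[
m_T=\sup_{\xi,\omega}F\big(B(\xi,1/R)\times[\omega,\omega+1/T]\big),\qquad
\beta_T=\frac{\lambda_T}{h_T},\qquad \delta_T=\frac{m_T}{h_T}.
\]
Thus $\beta_T^2$ is the share of the variance of (\ref{KL}) carried by its first mode. The mass $m_T$ does not depend on $D$. For the other quantities, we display $D$ when needed.

Let $w_T$ be the image of $F$ under $(\xi,\omega)\mapsto(R\xi,T\omega)$. Then
\[
\langle K_Tg,g\rangle=\int|\widehat{g\varpi}|^2dw_T,\qquad
h_T^2=\iint|\widehat\varpi(\xi-\eta)|^2dw_T(\xi)\,dw_T(\eta).
\]
For a finite positive measure $w$ on $\R^{d+1}$, the spatial analogues are
\begin{gather*}
\lambda(w)=\sup_{\|g\|_{L^2(\sigma)}\le1}\int|\widehat{g\sigma}|^2dw,\qquad m(w)=\sup_\xi w(B(\xi,1)),\\
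h(w)^2=\iint|\widehat w(x-y)|^2d\sigma\,d\sigma=\iint|\widehat\sigma(\xi-\eta)|^2dw\,dw.
\end{gather*}
By duality, $\lambda(w)$ is the norm of the kernel $\widehat w(x-y)$ on $L^2(\sigma)$, and also that of the kernel $\widehat\sigma(\xi-\eta)$ on $L^2(w)$.

Finally, put $W_w(r)=(w\otimes w)\{|\xi-\eta|\le r\}$. In any dimension, $W_w(r)\asymp\sum_Qw(Q)^2$, where $Q$ runs over a grid of cubes of side $r$. In particular, $W_w(2r)\lesssim W_w(r)$.

\begin{lemma}\label{elem}
\textup{(a)} If $D=M$, then $W_w(r)\lesssim r^dh(w)^2$ for $r\ge1$.

\textup{(b)} $m_T\lesssim\lambda_T(D)$ and $h_T(\K)\lesssim h_T(M)$. Consequently, $\delta_T(M)\lesssim\beta_T(\K)$.

\textup{(c)} $h_T(D)^2\ge c_Z/(R^{\dim D}T)$, where $c_Z>0$ depends on $Z$ and $D$.
\end{lemma}

\begin{proof}
(a) Partition $M$ into $O(r^d)$ sets $M_i$ of diameter at most $1/r$, and let $\sigma_i=\sigma|_{M_i}$. For $|\xi|\le r$, we have $|\widehat{\sigma_i}(\xi)|\ge\sigma(M_i)/2$. Keeping only the sets $M_i\times M_i$ in the first formula for $h(w)^2$, we get
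\[
h(w)^2\ge\sum_i\iint|\widehat{\sigma_i}(\xi-\eta)|^2dw\,dw\ge\frac{W_w(r)}4\sum_i\sigma(M_i)^2\gtrsim r^{-d}W_w(r).
\]

(b) We have $|\widehat\varpi|\ge1/2$ near the origin. Testing $K_T$ on characters gives $m_T\lesssim\lambda_T$. For the same reason, $h_T(M)^2\gtrsim W_{w_T}(1)$. On $\K\times[-1,1]$, the measure $\varpi$ has a bounded density. Hence $h_T(\K)^2\lesssim\int|\widehat{w_T}|^2\phi$ for a fixed Schwartz function $\phi\ge0$ with compactly supported Fourier transform. This integral is $O(W_{w_T}(1))$.

(c) This follows from $C_Z\ge1/2$ on a neighborhood of the origin.
\end{proof}

\subsection{Reduction to the spatial variable}

\begin{lemma}\label{time}
For $j\in\mathbb Z$, let $w^j(\cdot)=w_T(\,\cdot\times[j,j+1))$. Then
\[
\lambda_T\lesssim\sup_j\lambda(w^j),\qquad h(w^j)\lesssim h_T,\qquad m(w^j)\le m_T.
\]
\end{lemma}

\begin{proof}
Put $g_\omega(x)=\frac12\int_{-1}^1e^{i\omega t}g(x,t)\,dt$, so that $\widehat{g\varpi}(\xi,\omega)=\widehat{g_\omega\sigma}(\xi)$. In the variable $\omega$, apply the inequality $\sup_{[j,j+1]}|f|^2\le2\int_j^{j+1}(|f|^2+|f'|^2)$. This gives
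\[
\langle K_Tg,g\rangle\le2\sup_j\lambda(w^j)\int_\R\big(\|g_\omega\|_2^2+\|\partial_\omega g_\omega\|_2^2\big)\,d\omega .
\]
By Plancherel's theorem, the integral is $O(\|g\|_2^2)$. The second claim follows from $|\widehat\varpi(\xi,\omega)|\ge\frac12|\widehat\sigma(\xi)|$ for $|\omega|\le1$. The third is immediate.
\end{proof}

\section{Spectral lower bound via Fourier restriction}\label{lower}

Lemma \ref{elem} gives $\delta_T\lesssim\beta_T$. We are interested in the following converse.

\medskip
\noindent\textbf{Property (S)}. For every $\varepsilon>0$, there is $C_\varepsilon$ such that
$\beta_T(M)\le\varepsilon+C_\varepsilon\delta_T(M)$ for all fields $Z$ and all $T\ge1$.

\begin{theorem}\label{main}
Every positively curved $M\subset\R^{d+1}$, $d\ge1$, has Property \textup{(S)}. If $d\ge2$ and $0<\vartheta<(d-1)/(d+3)$, then, uniformly in $Z$ and $T$,
\begin{equation}\label{power}
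\beta_T\lesssim\delta_T^{\vartheta},\qquad\text{that is,}\qquad m_T\gtrsim h_T\,\beta_T^{1/\vartheta}.
\end{equation}
\end{theorem}

Inequality (\ref{power}) says that $\lambda_T\lesssim h_T^{1-\vartheta}m_T^\vartheta$, and it implies (S). By Lemma \ref{time}, the theorem therefore follows from Propositions \ref{high} and \ref{plane} below.

\subsection{Hypersurfaces of dimension at least two}

We use Tao's bilinear theorem \cite[Theorem 1.1 and Section 9]{Tao}, rescaled as in \cite[Section 2.5]{TVV}; see also \cite[Theorem 1.8]{Candy}. A sufficiently small piece of a smooth hypersurface with positive principal curvatures is an affine image of the graph of an elliptic phase over a cube. Write $\tau\sim_j\tau'$ if $\tau,\tau'$ are the parts lying over nonadjacent dyadic cubes of generation $j$ with adjacent parents. Put $g_\tau=g1_\tau$. The theorem states that
\begin{equation}\label{tao}
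\|\widehat{g_\tau\sigma}\,\widehat{g_{\tau'}\sigma}\|_{L^q(\R^{d+1})}\lesssim2^{-j(d-\frac{d+2}q)}\|g_\tau\|_2\|g_{\tau'}\|_2,\qquad\frac{d+3}{d+1}<q\le2 .
\end{equation}

\begin{proposition}\label{high}
Let $d\ge2$ and $0<\vartheta<(d-1)/(d+3)$. Let $\Sigma\subset M$ be a compact set near which $M$ is smooth with positive curvature. For $g$ supported in $\Sigma$,
\[
\int|\widehat{g\sigma}|^2dw\lesssim h(w)^{1-\vartheta}m(w)^\vartheta\|g\|_2^2 .
\]
\end{proposition}

\begin{proof}
By a finite covering, we may assume that $g$ is supported in one piece as above. Almost every pair of points of this piece lies in exactly one set $\tau\times\tau'$ with $\tau\sim_j\tau'$. Hence
\[
|\widehat{g\sigma}|^2=\sum_j\sum_{\tau\sim_j\tau'}f_{\tau,\tau'},\qquad f_{\tau,\tau'}=\widehat{g_\tau\sigma}\,\overline{\widehat{g_{\tau'}\sigma}} .
\]
The Fourier transform of $f_{\tau,\tau'}$ is supported in $B(0,C2^{-j})$. Thus $f_{\tau,\tau'}=f_{\tau,\tau'}*\phi_j$, where $\phi_j=2^{-j(d+1)}\phi(2^{-j}\cdot)$ for a fixed real even Schwartz function $\phi$. We have $\|w*\phi_j\|_\infty\lesssim m(w)$. By Lemma \ref{elem}(a),
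\[
\|w*\phi_j\|_2^2\lesssim2^{-j(d+1)}\sum_{l\ge0}2^{-l(d+1)}W_w(2^{j+l})\lesssim2^{-j}h(w)^2 .
\]
Set $p=2/(1-\vartheta)$, so that $2<p<(d+3)/2$. These two bounds give
$\|w*\phi_j\|_p\lesssim2^{-j/p}h(w)^{1-\vartheta}m(w)^\vartheta$. Now use H\"older's inequality and (\ref{tao}), with $q=p/(p-1)$:
\begin{align*}
\Big|\int f_{\tau,\tau'}\,dw\Big|&=\Big|\int f_{\tau,\tau'}\,(w*\phi_j)\,d\xi\Big|\\
&\lesssim2^{-j(\frac{d+3}p-2)}h(w)^{1-\vartheta}m(w)^\vartheta\|g_\tau\|_2\|g_{\tau'}\|_2 .
\end{align*}
Each $\tau$ has $O(1)$ partners, and $(d+3)/p>2$. We can therefore sum over the pairs and then over $j$.
\end{proof}

\subsection{Plane curves}

In this subsection, $d=1$ and $M$ is positively curved. After a translation, $M$ surrounds the origin. Define the potential and the energy of $w$ by
\[
U_w(\xi)=\int\jp{\xi-\eta}^{-1}dw(\eta),\qquad I(w)=\int U_w\,dw\asymp\sum_{j\ge0}2^{-j}W_w(2^j).
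\]

\begin{lemma}\label{core}
For every $\varepsilon>0$, there is $\rho_0$ with the following property. Let $\rho\ge\rho_0$, let $w$ be carried by a set $X$ of diameter at most $\rho$, and suppose that $U_w\le\rho^{-1/2}$ on $X$. Then $\lambda(w)\le\varepsilon$.
\end{lemma}

\begin{proof}
For $\xi\in X$ and $r\ge1$, the hypothesis gives $w(B(\xi,r))\le2r\rho^{-1/2}$. In particular, $I(w)\le2$. By the Cauchy--Schwarz inequality, for every Borel set $Y$,
\begin{equation}\label{cs}
\int_Y\jp{\xi-\eta}^{-1/2}dw(\eta)\le\big(\rho^{-1/2}w(Y)\big)^{1/2},\qquad\xi\in X .
\end{equation}
Fix a small angle $\theta$ dividing $2\pi$ and a large integer $N$. Throughout, $\rho$ is large in terms of both. Cut $M$ into arcs $\tau$ along which the normal turns by $\theta$, and put $u_\tau=\widehat{g_\tau\sigma}$.

\medskip
\noindent\emph{Step 1: one arc.}
Let $\Gamma_\tau$ be the double cone of vectors making an angle at most $\theta$ with some normal line of $\tau$. Van der Corput's first and second derivative tests give
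\[
|\widehat{1_\tau\sigma}(z)|\lesssim\jp z^{-1/2}1_{\Gamma_\tau}(z)+\theta^{-1}\jp z^{-1}.
\]
For $\xi\in X$, the set $Y=X\cap(\xi+\Gamma_\tau)$ lies in a $2\rho\times4\theta\rho$ rectangle. For $\theta\rho\le r\le\rho$, it is thus covered by $O(\rho/r)$ sets of diameter at most $r$. Hence $W_w(r)/r\gtrsim w(Y)^2/\rho$. Summing over dyadic $r$ and using $I(w)\le2$, we find that $w(Y)^2\lesssim\rho/\log(1/\theta)$. Schur's test for the kernel $\widehat{1_\tau\sigma}(\xi-\eta)$, together with (\ref{cs}), yields
\begin{equation}\label{narrow}
\int|u_\tau|^2dw\lesssim\big((\log(1/\theta))^{-1/4}+\theta^{-1}\rho^{-1/2}\big)\|g_\tau\|_2^2 .
\end{equation}

\medskip
\noindent\emph{Step 2: two transversal arcs.}
Call $\tau,\tau'$ transversal if every tangent line of $\tau$ makes an angle at least $\theta$ with every tangent line of $\tau'$. Two such arcs have no parallel chords. So $(x,y)\mapsto x+y$ is injective on $\tau\times\tau'$, and its Jacobian is at least $\sin\theta$. By Plancherel's theorem, uniformly in $z\in\R^2$,
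\begin{equation}\label{L2}
\int|u_\tau(\xi)|^2|u_{\tau'}(\xi+z)|^2d\xi\lesssim\theta^{-1}\|g_\tau\|_2^2\|g_{\tau'}\|_2^2 .
\end{equation}

Tile the plane by squares $Q$ of side $r\ge1$ and center $c_Q$. Let $\Lambda_Q$ be the norm of the kernel $\jp{\xi-\eta}^{-1/2}$ on $L^2(w|_Q)$. By (\ref{decay}) and duality,
\begin{equation}\label{dil}
\int_Q|\widehat{f\sigma}(t\xi)|^2dw(\xi)\lesssim\Lambda_Q\|f\|_{L^2(\sigma)}^2,\qquad 1/2\le t\le3/2 .
\end{equation}
Choose a Schwartz function $\phi$, with $|\phi|\ge1$ on $[-1,1]^2$, whose Fourier transform is supported in a small disc about $0$. Put $\phi_Q(\xi)=\phi((\xi-c_Q)/r)$. Then $\phi_Qu_\tau=\widehat G$ for a smooth function $G$ supported in $\{tx:x\in M,\ |t-1|\le1/(2r)\}$. In the coordinates $(t,x)$, Lebesgue measure on this set is comparable to $dt\,d\sigma(x)$. Minkowski's inequality, (\ref{dil}), the Cauchy--Schwarz inequality and Plancherel's theorem give
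\[
\|u_\tau\|_{L^2(w|_Q)}\lesssim\Lambda_Q^{1/2}\int\|G(t\,\cdot)\|_{L^2(\sigma)}\,dt\lesssim(\Lambda_Q/r)^{1/2}\|\phi_Qu_\tau\|_{L^2(\R^2)} .
\]
The same holds for $\tau'$. Therefore
\[
\int|u_\tau u_{\tau'}|\,dw\lesssim\Big(\sum_Q\Lambda_Q^2\Big)^{1/2}\Big(r^{-2}\sum_Q\|\phi_Qu_\tau\|_2^2\|\phi_Qu_{\tau'}\|_2^2\Big)^{1/2}.
\]
Since $\sum_Q|\phi_Q(\xi)\phi_Q(\xi+z)|^2\lesssim\jp{z/r}^{-3}$, the last factor is controlled by integrating (\ref{L2}) in $z$. For every $r\ge1$, we obtain
\begin{equation}\label{broad}
\int|u_\tau u_{\tau'}|\,dw\lesssim\theta^{-1/2}\Big(\sum_Q\Lambda_Q^2\Big)^{1/2}\|g_\tau\|_2\|g_{\tau'}\|_2 .
\end{equation}

\medskip
\noindent\emph{Step 3: choice of the scale.}
Take $r=s\rho$, where $s=2^{-4^i}$ and $N\le i<2N$. Split the kernel defining $\Lambda_Q$ at the distance $s^3\rho\ge1$. By (\ref{cs}) and Schur's test, the near part has norm $O(s^{3/2})$. We bound the far part by its Hilbert--Schmidt norm. Only $O(s^{-2})$ squares meet $X$, so
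\[
\sum_Q\Lambda_Q^2\lesssim s+\iint_{s^3\rho<|\xi-\eta|\le2s\rho}\jp{\xi-\eta}^{-1}dw\,dw .
\]
The $N$ intervals $(s^3,2s]$ are disjoint, and $I(w)\le2$. For one of the values of $s$, the right-hand side is therefore $O(1/N)$.

There are $O(1/\theta)$ arcs, and each is transversal to all but $O(1)$ of them. Use (\ref{broad}) for the transversal pairs and (\ref{narrow}) for the others. This gives
\[
\lambda(w)\lesssim(\log(1/\theta))^{-1/4}+\theta^{-1}\rho^{-1/2}+\theta^{-3/2}N^{-1/2}.
\]
It remains to choose $\theta$, then $N$, and then $\rho_0$.
\end{proof}

\begin{proposition}\label{plane}
For every $\varepsilon>0$, there is $C_\varepsilon$ such that $\lambda(w)\le\varepsilon h(w)+C_\varepsilon m(w)$ for all finite positive measures $w$ on $\R^2$.
\end{proposition}

\begin{proof}
We first show that $I(w)\lesssim h(w)^2$. The image of $M\times M$ under $(x,y)\mapsto x-y$ contains a disc $B(0,c)$, and the Jacobian of this map is $O(|x-y|)$. By the area formula,
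\[
\int_{|z|\le c}|\widehat w(z)|^2\frac{dz}{|z|}\lesssim h(w)^2 .
\]
Integrating $|\widehat w|^2$ against a bump function with nonnegative Fourier transform shows that $W_w(r)\lesssim r^2\int_{|z|\le c/r}|\widehat w|^2$. Divide by $r$ and sum over dyadic $r\ge1$ to obtain the claim.

We also have $\lambda(w)\le h(w)$. By homogeneity, it now suffices to prove that $I(w)\le1$ and $\lambda(w)\ge b>0$ imply $m(w)\ge c(b)>0$. The bound on $I(w)$ gives $W_w(r)\lesssim r$ and $w(B(\xi,r))\lesssim r^{1/2}$, for $r\ge1$.

Let $G$ be the operator on $L^2(w)$ with kernel $\widehat\sigma(\xi-\eta)$, so that $\|G\|\ge b$. Take a standard smooth radial dyadic partition of unity $(\psi_j)_{j\ge0}$. Let $G_j$ be the self-adjoint operator with kernel $(\psi_j\widehat\sigma)(\xi-\eta)$. This kernel is $O(2^{-j/2})$, and vanishes for $|\xi-\eta|>2^{j+1}$. For $i\le j$, the kernel of $G_iG_j$ is bounded in modulus by
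\[
C2^{-(i+j)/2}\,w(B(\xi,2^{i+1}))\,1_{\{|\xi-\eta|\le2^{j+2}\}} .
\]
Its squared Hilbert--Schmidt norm is thus at most
\[
C2^{-i-j}\,2^{j/2}\,2^{i/2}\,W_w(2^{i+1})\lesssim2^{-(j-i)/2}.
\]
The Cotlar--Stein lemma \cite[Chapter VII]{Stein} gives
\[
b\le\sup_i\sum_j\|G_iG_j\|^{1/2}\le\sum_{l\in\mathbb Z}\min\Big(\sup_j\|G_j\|,\,C2^{-|l|/8}\Big).
\]
Hence $\|G_j\|\ge b_1$ for some $j$, where $b_1>0$ depends only on $b$ and $M$.

In a grid of side $2^{j+1}$, the operator $G_j$ couples only equal or neighboring squares. So there is a set $B$ of diameter at most $\rho=2^{j+3}$ with $\|1_BG_j1_B\|\ge b_1/10$. Put
\[
X=B\cap\{U_w\le A\rho^{-1/2}\}.
\]
By Markov's inequality, $w(B\setminus X)\le\rho^{1/2}/A$. Also $w(B)\lesssim\rho^{1/2}$. Thus $1_BG_j1_B-1_XG_j1_X$ has Hilbert--Schmidt norm $O(A^{-1/2})$. Fix $A=A(b)$ so that $\|1_XG_j1_X\|\ge b_1/20$.

Fourier inversion of $\psi_j$ writes $G_j$ as a superposition, of total mass $O(1)$, of conjugates of $G$ by characters. Hence $\lambda(w|_X)=\|1_XG1_X\|\gtrsim b_1$. Lemma \ref{core}, applied to $A^{-1}w|_X$, now shows that $\rho$ is bounded in terms of $b$. Finally,
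\[
b_1\lesssim\lambda(w|_X)\le w(X)\lesssim\rho^2m(w).\qedhere
\]
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{sharp}
Let $M$ be positively curved. There are a field satisfying \textup{\textbf{Assumption C1}} and a sequence of times $T\to\infty$ along which $\delta_T\to0$ and
\[
\beta_T\gtrsim\delta_T^{(d-1)/(d+3)}\quad\text{if }d\ge2,\qquad
\beta_T\gtrsim\big(\log(1/\delta_T)\big)^{-1/2}\quad\text{if }d=1 .
\]
\end{theorem}

\begin{proof}
We superpose versions of Knapp's example. For an integer $r\ge2$, let
\[
c_r(x,t)=\exp\big(-r^2|x'|^2-r^4x_{d+1}^2-t^2\big).
\]
Denote by $\lambda,h,m$ the quantities associated with this covariance at $T=1$. The cap of radius $1/r$ about the lowest point of $M$ has measure $\asymp r^{-d}$ and height $O(r^{-2})$. Testing on its indicator gives $\lambda\gtrsim r^{-d}$. The spectral density is $O(r^{-d-2})$, so $m\lesssim r^{-d-2}$.

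By (\ref{decay}), $h^2\lesssim E\jp\xi^{-d}$, where $\xi$ has independent centered Gaussian coordinates with standard deviations $2r,\dots,2r,2r^2$. Integrating first in $\xi_{d+1}$, we obtain
\[
h^2\lesssim r^{-2}E|\xi'|^{1-d}\lesssim r^{-d-1}\quad(d\ge2),\qquad h^2\lesssim r^{-2}\log r\quad(d=1).
\]
In both cases, $m/h\le m/\lambda\lesssim r^{-2}$. For $d\ge2$, we get $h^{4/(d+3)}m^{(d-1)/(d+3)}\lesssim r^{-d}\lesssim\lambda$. For $d=1$, we get $\lambda/h\gtrsim(\log r)^{-1/2}$. These are the required inequalities for $c_r$, with $r$ large.

Choose $\epsilon_r>0$ with $\sum_r\epsilon_r=1$ and $\sum_{l>r}\epsilon_l\le\epsilon_rr^{-d-2}$. Set
\[
C_Z(x,t)=\sum_{r\ge2}\epsilon_r\,c_r(x/T_r^\gamma,\,t/T_r).
\]
We choose $T_r\ge r$ inductively, so large that the terms with $l<r$ contribute at most $\epsilon_rr^{-d-2}$ to $h_{T_r}$. This is possible by dominated convergence. By Lemma \ref{elem}(b), all terms with $l\ne r$ together contribute $O(\epsilon_rr^{-d-2})$ to $h_{T_r}$ and to $m_{T_r}$. They can only increase $\lambda_{T_r}$. Hence the three bounds on $\lambda,h,m$ hold at time $T_r$, with a common factor $\epsilon_r$.
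\end{proof}

\section{Limit results for STRFs on spheres and curved hypersurfaces}\label{limit}

We use the chaotic form of the fourth moment theorem \cite[Theorem 6.3.1]{NP}. It concerns a sequence of centered Wiener chaos expansions with uniformly small tails in $L^2$. If the variance of each component converges, and all nontrivial contractions of each kernel tend to zero, then the sequence converges in law to a centered Gaussian variable with the limiting variance.

\begin{lemma}\label{fourth}
Under \textup{\textbf{Assumption C1}}, along any sequence $T\to\infty$, we have $\widetilde A_T(D)\to N(0,1)$ in law if and only if $\beta_T(D)\to0$.
\end{lemma}

\begin{proof}
Put $Y_q=h_T^{-1}\int H_q(Z(Rx,Tt))\,d\varpi$. Then $EY_2^2=2$ and $EY_q^2\le q!$ for $q\ge2$. The series $\sum_{q\ge2}\J_qY_q/q!$ thus has uniformly small tails, and
\begin{equation}\label{var}
\tfrac12\J_2^2\,h_T^2\le\Var A_T\le\Var\J(Z(0,0))\,h_T^2 .
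\end{equation}
By passing to subsequences, we may assume that the variance of each $Y_q$ converges.

Let $K^{(l)}$ be the operator whose kernel is the $l$th power of the kernel of $K_T$. Its Hilbert--Schmidt norm is at most $h_T$. Moreover, $K^{(l+1)}$ is an average, with respect to $w_T$, of conjugates of $K^{(l)}$ by characters. Hence $\|K^{(l+1)}\|\le\|K^{(l)}\|$. For $1\le l<q$, the squared norm of the $l$th contraction of the kernel of $Y_q$ is
\begin{equation}\label{contr}
h_T^{-4}\operatorname{Tr}\big[(K^{(l)}K^{(q-l)})^2\big]\le h_T^{-2}\,\|K^{(\max(l,q-l))}\|^2 .
\end{equation}
This is at most $\beta_T^2$, which proves sufficiency.

For necessity, note that $C_Z^2\le\varepsilon|C_Z|+1_{\{|C_Z|>\varepsilon\}}$, and that the set $\{|C_Z|>\varepsilon\}$ is bounded. Schur's test gives
\[
\|K^{(2)}\|\le\varepsilon h_T+C_{\varepsilon,Z}/(R^{\dim D}T).
\]
By Lemma \ref{elem}(c), it follows that $\|K^{(2)}\|=o(h_T)$. By (\ref{contr}), the sum $V=\sum_{q\ge3}\J_qY_q/q!$ then has a Gaussian limit, possibly degenerate.

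Suppose that $\widetilde A_T\to N(0,1)$, while $\beta_T\to\beta>0$ along a subsequence. By tightness, we may assume that $(Y_2,V)$ converges in law. The limit of $\J_2Y_2/2$ is a difference of two Gaussian variables, so all its exponential moments are finite. By (\ref{KL}), however, the limit of $Y_2$ is distributed as $\beta(\zeta_1^2-1)$ plus an independent variable. Its exponential moment of order $1/(2\beta)$ is infinite, which is a contradiction.
\end{proof}

\begin{theorem}\label{clt}
Let \textup{\textbf{Assumption C1}} hold, and let $\J$ have Hermite rank two. Let $M$ be positively curved or, more generally, have Property \textup{(S)}. Then, as $T\to\infty$:
\begin{itemize}
\item[\textup{(i)}] $\widetilde A_T(M)\to N(0,1)$ in law if and only if $m_T^2=o(\Var A_T(M))$.
\item[\textup{(ii)}] If $\widetilde A_T(\K)\to N(0,1)$ in law for some convex body $\K$, then $\widetilde A_T(M)\to N(0,1)$ in law.
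\item[\textup{(iii)}] If $\widetilde A_T(M)$ has a non--Gaussian limit law, then
\begin{equation}\label{threshold}
\liminf_{T\to\infty}T^{(1+\gamma d)/2}\,m_T>0 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By (S) and Lemma \ref{elem}(b), $\beta_T(M)\to0$ if and only if $\delta_T(M)\to0$. Lemma \ref{fourth} and (\ref{var}) give (i), along any sequence of times. In (ii), Lemma \ref{fourth} gives $\beta_T(\K)\to0$, so $\delta_T(M)\to0$ by Lemma \ref{elem}(b). If (\ref{threshold}) fails, then $\delta_T(M)\to0$ along a sequence, by Lemma \ref{elem}(c). The limit along that sequence is standard normal.
\end{proof}

\begin{remark}
The exponent in \textup{(\ref{threshold})} cannot be decreased. Take
\[
C_Z(x,t)=(1+|x|^2)^{-\alpha_S/2}(1+t^2)^{-\alpha_T/2},\qquad0<\alpha_S<d/2,\quad0<\alpha_T<1/2 .
\]
The limit on the sphere is of Rosenblatt type, by \textup{\cite[Theorem 1]{RM}}. On the other hand, $m_T\lesssim h_T\lesssim T^{-\gamma\alpha_S-\alpha_T}$, and $\gamma\alpha_S+\alpha_T$ can be arbitrarily close to $(1+\gamma d)/2$.
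\end{remark}

\section{NCLT for STRFs on hypersurfaces with flat points}\label{flat}

For real $k>2$, consider the strictly convex hypersurface
\[
M_k=\{x\in\R^{d+1}:|x'|^k+x_{d+1}^2=1\}.
\]
It is smooth with positive curvature away from the poles $(0,\pm1)$. It is real analytic if $k$ is an even integer. Near the poles, $|x_{d+1}|=1-\Phi(x')$, where $\Phi(y)=1-(1-|y|^k)^{1/2}$. For $|y|\le1/2$, all eigenvalues of $\nabla^2\Phi(y)$ are comparable to $|y|^{k-2}$.

\begin{theorem}\label{flatthm}
\textup{(i)} If $2<k\le d+1$, then $M_k$ has Property \textup{(S)}, so Theorem \ref{clt} applies to it.

\textup{(ii)} Let $k>d+1$. Choose $0<b<1/2$ and $d-1<2a<d-d/(k-1)$, and let
\[
C_Z(x,t)=e^{-x_{d+1}^2}\,(1+|x'|^2)^{-a/2}\,(1+t^2)^{-b/2}.
\]
For every $\J$ of Hermite rank two, $\widetilde A_T$ is asymptotically standard normal on every convex body and on every positively curved hypersurface. Moreover, $m_T^2=o(\Var A_T(M_k))$. Nevertheless, with $L=R^{1-1/k}$ and $\nu$ the surface measure,
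\begin{equation}\label{nclt}
\frac1{L^{d-a}T^{1-b}}\int_{-T}^T\int_{RM_k}\big(\J(Z(x,t))-\J_0\big)\,d\nu(x)\,dt\ \longrightarrow\ \frac{\J_2}2\sum_l\mu_l(\zeta_l^2-1)
\end{equation}
in law, with convergence of variances. Here the $\mu_l$ are the eigenvalues, each listed twice, of the nonzero Hilbert--Schmidt operator on $L^2(\R^d\times[-1,1])$ with kernel
\begin{equation}\label{kernel}
\frac{\exp\big(-(|y|^k-|\tilde y|^k)^2/4\big)}{|y-\tilde y|^{a}\,|t-s|^{b}} .
\end{equation}
\end{theorem}

\begin{proof}
(i) Here $d\ge2$. We parametrize a polar cap by $y=x'$, so that $d\sigma\asymp dy$. Let $\Omega_i=\{2^{-i-1}<|y|\le2^{-i}\}$, $i\ge1$. For $i\le j$, let $p_{ij}$ be the density of the image of Lebesgue measure on $\Omega_i\times\Omega_j$ under
\[
(y,\tilde y)\mapsto(v,z)=\big(y-\tilde y,\ \Phi(y)-\Phi(\tilde y)\big).
\]
For fixed $v\ne0$, write $\tilde y=y_\perp+sv/|v|$ with $y_\perp\perp v$. Then $z$ is increasing in $s$, and the Hessian bounds give $\partial_sz\asymp|v|2^{-i(k-2)}$ on $\Omega_i\times\Omega_j$. Since $|y_\perp|\le2^{-j}$,
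\begin{equation}\label{pup}
p_{ij}(v,z)\lesssim2^{-(j-i)(d-1)}\,2^{i(k-d-1)}\,|v|^{-1}.
\end{equation}
Fix a large integer $n$. For $j\ge i\ge n$, the density $p_{ij}$ is supported in
\[
\Gamma_n=\{(v,z):|v|\le2^{1-n},\ |z|\le C2^{-n(k-1)}|v|\}.
\]

Now let $1\le i\le n-i_0$, where $i_0$ is a large constant, and let $|v|\le2^{1-n}$. If $0.6\le2^i|y_\perp|\le0.8$ and $2^i|s|\le0.1$, then $y,\tilde y\in\Omega_i$. The function $z$ vanishes at $s=-|v|/2$. As $s$ varies in this range, $z$ therefore takes every value of modulus at most $c2^{-i(k-1)}|v|$. Since $k\le d+1$, it follows that
\begin{equation}\label{plow}
p_{ii}(v,z)\gtrsim2^{i(k-d-1)}|v|^{-1}\ge2^{n(k-d-1)}|v|^{-1}\qquad\text{on }\Gamma_n .
\end{equation}

Consider the lower cap; the upper one is symmetric. Put
\[
E_n=2^{n(k-d-1)}\int_{\Gamma_n}|\widehat w(v,z)|^2\,|v|^{-1}\,dv\,dz .
\]
Summing (\ref{plow}) over $i$ gives $(n-i_0)E_n\lesssim h(w)^2$. By (\ref{pup}), for $i,j\ge n$, the block $\Omega_i\times\Omega_j$ of the kernel $\widehat w(x-\tilde x)$ has Hilbert--Schmidt norm $O(2^{-|i-j|(d-1)/2}E_n^{1/2})$. By Schur's test, the operator restricted to the cap $|y|\le2^{-n}$ has norm $O(E_n^{1/2})$. Proposition \ref{high} applies outside the two caps. Thus, for a fixed admissible $\vartheta$,
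\[
\lambda(w)\le C(n-i_0)^{-1/2}h(w)+C_n\,h(w)^{1-\vartheta}m(w)^\vartheta .
\]
Take $n$ large, and apply Young's inequality and Lemma \ref{time}. This proves (S).

\medskip
(ii) On a convex body, Schur's test gives $\lambda_T(\K)\lesssim R^{-1-a}T^{-b}$. The pairs with $|x_{d+1}-\tilde x_{d+1}|\le1/R$ give $h_T(\K)^2\gtrsim R^{-1-2a}T^{-2b}$. Hence $\beta_T(\K)\lesssim R^{-1/2}$. The assertions preceding (\ref{nclt}) follow from Lemma \ref{fourth}, Theorem \ref{clt}(ii), Lemma \ref{elem}(b) and (\ref{var}).

We next show that the variance on $RM_k$ concentrates at the poles. Let $s$ be arc length along the meridians, and let $u$ be the meridian distance to the nearer pole. Then $x_{d+1}$ is monotone in $s$, and $|dx_{d+1}/ds|\asymp(u/R)^{k-1}$. Fix $x\in RM_k$ other than a pole, and put $\ell=(R/u(x))^{k-1}\gtrsim1$. The function $u$ is concave in $s$, so $u\ge u(x)/2$ on the first half of any meridian arc starting at $x$. Therefore
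\[
|x_{d+1}-\tilde x_{d+1}|\gtrsim|s(x)-s(\tilde x)|/\ell,\qquad\tilde x\in RM_k .
\]
Each parallel meets $B(x,\varrho)$ in a set of $(d-1)$-dimensional measure $O(\varrho^{d-1})$. Also $\nu(B(x,\varrho))\lesssim\varrho^d$. Consequently,
\[
\int_{B(x,\varrho)}e^{-(x_{d+1}-\tilde x_{d+1})^2}d\nu(\tilde x)\lesssim\varrho^{d-1}\min(\varrho,\ell).
\]
We have $C_Z(z,0)^2\lesssim\jp z^{-2a}e^{-z_{d+1}^2}$ and $d-1<2a<d$. Summing over dyadic $\varrho\ge1$ gives $\int C_Z(x-\tilde x,0)^2d\nu(\tilde x)\lesssim\ell^{d-2a}$.

Put $\kappa=(k-1)(d-2a)-d$, which is positive by the choice of $a$. Since $R^{k-1}=L^k$, for $N\ge1$ we obtain
\begin{align}
\int_{|x'|>NL}\int C_Z(x-\tilde x,0)^2d\nu(\tilde x)\,d\nu(x)
&\lesssim\int_{NL}^\infty(R/u)^{d+\kappa}u^{d-1}du\nonumber\\
&\lesssim N^{-\kappa}L^{2d-2a}.\label{tail}
\end{align}
Take first $\J=H_2$. By (\ref{tail}), the region $|x'|>NL$ contributes a variance $O(N^{-\kappa})$ to the left side of (\ref{nclt}), uniformly in $T$.

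On each of the two remaining caps, put $x'=Ly$ with $|y|\le N$. Uniformly in $y$, we have $d\nu=(1+o(1))L^ddy$ and
\[
R-|x_{d+1}|=R\,\Phi(Ly/R)\to|y|^k/2 .
\]
Rescale time by $T$. Since $2a<d$ and $2b<1$, dominated convergence shows that the normalized covariance kernel on each cap converges in $L^2$ to (\ref{kernel}). The covariance between the two caps is $O(e^{-R^2})$. The covariance operator on their union thus converges, in Hilbert--Schmidt norm, to two copies of (\ref{kernel}) restricted to $|y|,|\tilde y|\le N$. By (\ref{tail}), the full kernel (\ref{kernel}) is square integrable. Hilbert--Schmidt convergence implies $\ell^2$ convergence of the ordered eigenvalues, and hence convergence in law in (\ref{KL}). Letting $T\to\infty$ and then $N\to\infty$ proves (\ref{nclt}) for $H_2$, with convergence of variances.

For general $\J$, the chaoses of order at least three have total unnormalized variance at most a constant times
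\[
\iint C_Z^3\le\varepsilon\iint C_Z^2+C_\varepsilon R^dT ,
\]
where both integrals are over $(RM_k\times[-T,T])^2$. Since $\kappa>0$ and $b<1/2$, we have $R^dT=o(L^{2d-2a}T^{2-2b})$. These chaoses are therefore negligible.
\end{proof}

\begin{remark}
In \textup{(ii)}, $m_T\lesssim R^{-1-a}T^{-b}$, so \textup{(\ref{threshold})} also fails when $b$ is close to $1/2$. Thus all three parts of Theorem \ref{clt} fail on the curve $x_1^4+x_2^2=1$ and on the surface $(x_1^2+x_2^2)^2+x_3^2=1$. They hold on the corresponding quartic hypersurface in every dimension $d\ge3$.
\end{remark}

\section{Final Comments}\label{final}

For Hermite rank two, giving up isotropy, separability and regular variation does not lower the order of spectral concentration needed for a NCLT on growing spheres. A sufficiently flat point does lower it.

Several questions are left open. We have not proved (\ref{power}) at the endpoint $\vartheta=(d-1)/(d+3)$. For $d=1$, we do not know whether the logarithmic rate in Theorem \ref{sharp} is the worst possible. Theorem \ref{flatthm} treats one family of hypersurfaces, and a geometric description of all convex hypersurfaces with Property (S) is still missing. Higher Hermite ranks and manifolds of higher codimension are not covered.

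\end{document}
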